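\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\G}{\mathcal G_\sigma}
\newcommand{\Q}{\mathbb Q}
\newcommand{\six}[1]{#1^{(6)}}
\newcommand{\pr}{\mathrm{pr}}

\title{A Counting Dichotomy for\\ Non-deterministic Many-valued Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every non-deterministic logic with finitely many truth values and
connectives, we prove that counting the countermodels of a labelled sequent
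is either possible in polynomial time or \#P-hard. The criterion separating
the two cases is decidable from the truth tables. The result also holds when
the table entries carry non-negative rational weights. It yields a decidable
dichotomy for the probability of evidence in Bayesian networks built from any
fixed finite set of rational conditional probability tables.
\end{abstract}

\section{Introduction}

In a non-deterministic many-valued logic~\cite{AK05,AL05} with truth values
$V=\{v_1,\ldots,v_n\}$, each entry of a truth table is a non-empty subset of
$V$, from which a valuation makes a separate choice for each compound formula.
Kaminski~\cite{K22}, extending~\cite{KF21}, turns such tables into calculi for
sequents of labelled formulas. A sequent is derivable in these calculi exactly
when it has no countermodel. Here we ask how many countermodels it has or, if
the choices are random, how likely it is to fail.

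We determine the complexity of this problem for all finite families of tables.
It is solvable in polynomial time if the tables satisfy a rank condition, and it
is \#P-hard otherwise.\footnote{Hardness is always meant under polynomial-time
Turing reductions.} The condition is decidable, in contrast with properties of
non-deterministic matrices such as monadicity and equivalence,
cf.~\cite{CFM24,FCM22}.

The closest earlier results are the dichotomies for counting constraint
satisfaction, due to Bulatov~\cite{B13}, Dyer and Richerby~\cite{DR13}, Cai,
Chen, and Lu~\cite{CCL16}, and Cai and Chen~\cite{CC17}. They do not classify
logics, for two reasons. First, if tables are regarded as constraints, then the
values of any two formulas can be equated, whereas a sequent can only label
each formula separately. For example, the paraconsistent negation with
$\neg 0=\{1\}$ and $\neg 1=\{0,1\}$ is a \#P-hard constraint, because it
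defines vertex covers. Yet sequents in this connective alone are easy, because
their subformulas form a forest. Second, a formula has a single value however
often it is written, so that two copies of a gadget need not make independent
choices.

The same problem arises outside logic. Inference in Bayesian networks is
\#P-hard in general~\cite{R96}, and it has been studied for particular
languages of tables, cf.~\cite{CM18}. We classify it for every finite set of
rational tables. For deterministic tables we classify the counting of
simultaneous solutions of circuits with prescribed outputs over any finite
algebra, cf.~\cite{IK17} for related decision problems.

We use two published theorems: the hardness theorem of Bulatov and
Grohe~\cite{BG05} and the algorithm of Bulatov and Dalmau~\cite{BD06}. We also
borrow, with proofs, the sixth-power test of~\cite{CCL16,DR13} and the counting
method of~\cite{CC17}. The main new steps are Lemma~\ref{l:loose}, which
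removes the second obstacle above, and the replacement of tables with tractable
constraints depending on the input, which removes the first.

Section~\ref{s:networks} contains the definitions and the statement of the
dichotomy. In Section~\ref{s:symmetries} the rank condition is rewritten in a
linear form. Hardness and decidability are proved in Section~\ref{s:loose}, and
the algorithm is given in Section~\ref{s:algorithm}. The appendix treats
Bayesian networks and lists the tractable two-valued logics.

\section{Translating sequents to networks}
\label{s:networks}

A \emph{weighted logic} $\cL$ consists of a set $V$ of $n$ truth values, a
family $\cK$ of subsets of $V$, called \emph{signs}, and finitely many
connectives. Each $\ell$-ary connective $\ast$ has a table
\[
w_\ast:V^\ell\times V\rightarrow\Q_{\geq0}.
\]
A \emph{query} is a finite set $Q$ of pairs $(\varphi,K)$, where $\varphi$ is a
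formula and $K\in\cK$. Let $\mathrm{Sub}(Q)$ be the set of subformulas of the
formulas in $Q$. We put
\[
Z(Q)=\sum_v\ \prod_{\varphi=\ast(\varphi_1,\ldots,\varphi_\ell)\in\mathrm{Sub}(Q)}
w_\ast(v(\varphi_1),\ldots,v(\varphi_\ell);v(\varphi)),
\]
where $v$ ranges over the maps $\mathrm{Sub}(Q)\rightarrow V$ such that
$v(\varphi)\in K$ for all $(\varphi,K)\in Q$. The problem of computing $Z(Q)$
from $Q$ is denoted by $\#\cL$.

A non-deterministic logic is the case in which $w_\ast(a;b)$ is $1$ for
$b\in\ast(a)$ and is $0$ otherwise. A sequent $\Gamma\rightarrow\Delta$
of~\cite{K22} consists of two finite sets of labelled formulas $(\varphi,k)$,
and it corresponds to the query
\[
\{(\varphi,\{v_k\}):(\varphi,k)\in\Gamma\}\cup
\{(\varphi,V\setminus\{v_k\}):(\varphi,k)\in\Delta\}.
\]
Then $Z$ is the number of \emph{countermodels} of the sequent, i.e., of the
restrictions to its subformulas of the valuations which do not satisfy it.
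Other choices of $\cK$ cover, e.g., ordinary sequents with designated values.

We assume throughout that
\begin{equation}
\label{e:constants}
\text{$\cK$ contains all singletons, or $\cL$ has no nullary connectives.}
\end{equation}
In the first case a nullary connective $c$ occurring in $Q$ can be replaced
with a new atom $p$, because
\[
Z(Q)=\sum_{a\in V}w_c(a)\,Z\bigl(Q[c:=p]\cup\{(p,\{a\})\}\bigr).
\]
There are only finitely many such connectives, so deleting them does not affect
the complexity of $\#\cL$. Therefore, networks are defined without them.

\begin{definition}
A \emph{network} is a finite directed acyclic graph whose edges are called
\emph{wires}. Each node is either a \emph{source}, with no incoming wires, or
is labelled with a connective of arity $\ell\geq1$ and has $\ell$ numbered
incoming wires. Their tails, not necessarily distinct, are the \emph{arguments}
of the node, and the node \emph{reads} them. The node is \emph{unary} if
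$\ell=1$ and is a \emph{junction} if $\ell\geq2$. Every node carries a possibly
empty set of signs. Some sources, listed in an order, are \emph{free}, and the
other sources are \emph{hidden}. We require the following.
\begin{itemize}
\item[(N1)] No two unary nodes have the same connective and the same argument.
\item[(N2)] No unary node reads a free source.
\item[(N3)] Every node other than a source has a sign or a reader.
\end{itemize}
A network $N$ with $k$ free sources defines a \emph{network function}
$F_N:V^k\rightarrow\Q_{\geq0}$. Namely, $F_N(a)$ is the sum, over all
assignments of values to the nodes which respect the signs and give the free
sources the values $a$, of the product of the table entries at the nodes. If
$k=0$, then $N$ is \emph{closed}.
\end{definition}

The subformulas of a query $Q$ form a closed network with value $Z(Q)$.
Networks are more general, because two junctions may have the same connective
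and the same arguments.

A \emph{minor} of a function $f$ is a function
$g(x_1,\ldots,x_k)=f(x_{i_1},\ldots,x_{i_r})$. Network functions are closed
under minors, pointwise products, and summation over an argument. For a minor
we identify, reorder, or add free sources. For a product we join two otherwise
disjoint networks at their free sources. For a summation we hide a free source.
The first two constructions preserve (N1) because of (N2).

A \emph{matrix of $f$} is obtained by dividing the arguments of $f$ into two
groups, whose values index the rows and the columns. The \emph{support} of a
function or a row is the set on which it is non-zero. A non-negative matrix has
\emph{block rank one} if any two of its rows are proportional or have disjoint
supports.

\begin{definition}
(Cf.~\cite{CCL16,DR13}.) The logic $\cL$ is \emph{balanced} if every matrix of
every network function has block rank one.
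\end{definition}

\begin{theorem}[Dichotomy]
\label{t:main}
Let $\cL$ be a weighted logic satisfying~\eqref{e:constants}.
\begin{enumerate}
\item If $\cL$ is balanced, then $\#\cL$ is solvable in polynomial time, even
if the formulas are given as circuits.
\item If $\cL$ is not balanced, then $\#\cL$ is \#P-hard, even for formulas
whose depth is bounded by a constant depending on $\cL$.
\item It is decidable, given the tables and the signs, whether $\cL$ is
balanced.
\end{enumerate}
\end{theorem}

In both parts of the next corollary all singletons are signs,
so~\eqref{e:constants} holds.

\begin{corollary}
For every non-deterministic logic with finitely many truth values and
connectives, counting the countermodels of a labelled sequent is in polynomial
time or \#P-hard. For every finite algebra with finitely many operations, the
same holds for counting the solutions of systems $t_1=a_1,\ldots,t_m=a_m$,
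where the $t_i$ are terms and the $a_i$ are elements.
\end{corollary}

\begin{remark}
Counting constraint satisfaction with non-negative rational weights is also a
special case. Given finitely many functions on a domain $D$, let
$V=D\cup\{\top\}$ and let $\{\top\}$ be the only sign. For each function $f$
take a connective with $w(a_1,\ldots,a_\ell,b;\top)=f(a_1,\ldots,a_\ell)$ for
arguments in $D$, and with all other entries $0$. Nested formulas have weight
$0$, and the extra argument allows a constraint to be repeated.
\end{remark}

\begin{remark}
The special treatment of unary nodes is necessary. Let $V=\{0,1,a,b\}$, let all
subsets be signs, and let the non-zero table entries be
\[
w_u(a;0)=w_u(b;0)=w_u(b;1)=w_e(0,0;0)=w_e(1,1;1)=1.
\]
In a query of non-zero value, $u$ is applied only to atoms which $e$ does not
read. Summing over these atoms leaves equalities and unary weights, so the
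problem is easy. Now add a connective $u'$ with the same table as $u$. Equating
$u(p)$ with $x$ and $u'(p)$ with $y$ by means of $e$ gives the matrix
$\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ on
$x,y\in\{0,1\}$, and the problem becomes \#P-hard.
\end{remark}

\section{Translating rank conditions to symmetries}
\label{s:symmetries}

The method of this section is that of~\cite{CCL16,DR13}, which builds
on~\cite{L06}. We need it for infinite classes of functions which may not
contain equality.

Let $W=V^6$. For $f:V^k\rightarrow\Q_{\geq0}$ define
$\six f:W^k\rightarrow\Q_{\geq0}$ by
\[
\six f(\alpha_1,\ldots,\alpha_k)=\prod_{j=1}^6f(\alpha_1[j],\ldots,\alpha_k[j]).
\]
Passing to $\six f$ commutes with minors and products, and it turns summation
over $V$ into summation over $W$. For $R\subseteq W\times W$, a function $h$ on
$W^k$ is \emph{$R$-invariant} if $h(\alpha)=h(\beta)$ whenever
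$(\alpha_i,\beta_i)\in R$ for all $i$. Note that this condition is linear
in~$h$.

Let
\[
R_0=\{(aaabbb,\,aaabbb):a,b\in V\}\cup\{(ccdddc,\,ddcccd):c,d\in V\}.
\]
Grouping the arguments according to the two kinds of pairs, we see that
$\six f$ is $R_0$-invariant if and only if
\begin{equation}
\label{e:six}
M(a,c)^2M(b,d)^2M(a,d)M(b,c)=M(a,d)^2M(b,c)^2M(a,c)M(b,d)
\end{equation}
for every matrix $M$ of $f$, all rows $a,b$, and all columns $c,d$.
Equation~\eqref{e:six} says that every positive $2\times2$ submatrix is
singular. In particular, it holds for matrices of block rank one.

For a permutation $\sigma$ of $W$, let
$R_\sigma=R_0\cup\{(\gamma,\sigma\gamma):\gamma\in W\}$. We denote by $\G$ the
class of all non-negative rational functions $f$ on powers of $V$ such that
$\six f$ is $R_\sigma$-invariant. The \emph{reciprocal} of $f$ is the function
equal to $1/f$ on the support of $f$ and to $0$ elsewhere.

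\begin{lemma}
\label{l:closed}
The class $\G$ contains the non-negative rational constants and is closed under
minors, products, summation, and reciprocals. All matrices of its members have
block rank one.
\end{lemma}

\begin{proof}
Of the closure properties, only summation needs a comment. If
$(\alpha_i,\beta_i)\in R_\sigma$ for all $i$, then
\[
\sum_\gamma\six f(\alpha,\gamma)=\sum_\gamma\six f(\beta,\sigma\gamma)
=\sum_\gamma\six f(\beta,\gamma).
\]

Let $M$ be a matrix of a member of $\G$. Then so is $(MM^T)^t$ for each
$t\geq1$. Join two non-zero rows of $M$ if their supports intersect, and let $B$
consist of the rows of one connected component. For a large $t$, the submatrix
$(BB^T)^t$ of $(MM^T)^t$ is positive. By~\eqref{e:six}, it has rank one. Since
$B$ has the same rank as $(BB^T)^t$, its rows are proportional.
\end{proof}

\begin{lemma}
\label{l:sigma}
Let $\cC$ be a class of non-negative rational functions on powers of $V$ which
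contains the constant $1$ and is closed under minors, products, and summation.
If all matrices of its members have block rank one, then $\cC\subseteq\G$ for
some $\sigma$.
\end{lemma}

\begin{proof}
All $\six f$, $f\in\cC$, are $R_0$-invariant. Let $R\supseteq R_0$ be a maximal
relation under which they are all invariant, and enumerate it as
$(\alpha_1,\beta_1),\ldots,(\alpha_r,\beta_r)$. The $(r+1)$-ary members of
$\cC$ form a monoid under multiplication. For $\gamma\in W$, the maps
\[
\lambda_\gamma(f)=\six f(\alpha,\gamma)\qquad\text{and}\qquad
\mu_\gamma(f)=\six f(\beta,\gamma)
\]
are homomorphisms from this monoid into the multiplicative monoid of $\Q$. By
closure under summation, $\sum_\gamma\lambda_\gamma=\sum_\gamma\mu_\gamma$.
Distinct homomorphisms are linearly independent, by Dedekind's lemma. Hence
there is a permutation $\sigma$ such that $\lambda_\gamma=\mu_{\sigma\gamma}$
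for all $\gamma$.

By closure under minors, this equality means that all $\six f$, $f\in\cC$, are
invariant under $R\cup\{(\gamma,\sigma\gamma)\}$. By maximality,
$(\gamma,\sigma\gamma)\in R$ for each $\gamma$, i.e., $R_\sigma\subseteq R$.
\end{proof}

\section{Replacing networks with loose networks}
\label{s:loose}

We now single out networks which can be copied and written as formulas without
merging any nodes. A source is \emph{plain} if no unary node reads it. By (N2),
free sources are plain.

\begin{definition}
A network is \emph{loose} if the following holds.
\begin{itemize}
\item[(L1)] The arguments of each junction are pairwise distinct, and all but
at most one of them are hidden plain sources.
\item[(L2)] No two junctions have the same list of arguments, even after all
free sources are identified.
\end{itemize}
\end{definition}

The constructions for minors, products, and summation preserve looseness. For
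products this is because every junction reads a hidden source of its own factor.

The next lemma is stated for sixth powers, because it is there that the rank
condition is linear. Writing an identity operator as a combination of paths is
a device from the theory of graph homomorphisms, cf.\ the connectors
of~\cite{LS09}.

\begin{lemma}
\label{l:loose}
For every network $N$, the function $\six{F_N}$ is a linear combination of
functions $\six{F_{N'}}$ with $N'$ loose.
\end{lemma}

\begin{proof}
We first describe how to \emph{stretch} a wire $e_0$ from a node $x_0$ to a
junction $\psi$. Let $C$ consist of $\psi$ and all nodes reachable from it, and
let $e_0,e_1,\ldots,e_m$ be the wires entering $C$ from outside. All wires into
$\psi$ are among them, so $m\geq1$, and all of them end at junctions. For
$a\in V$ and $b\in V^m$, let $A(a,b)$ be the total weight of the assignments to
$C$ which respect its signs, when these wires carry the values $a,b$. No node
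outside $C$ reads a node of $C$. Therefore,
\begin{equation}
\label{e:factor}
F_N(z)=\sum_{a,b}B(z,a,b)\,A(a,b),
\end{equation}
where $B$ accounts for the nodes outside $C$.

For $t\geq1$, add new hidden sources $x_1,\ldots,x_t$ and $m$-tuples
$u_1,\ldots,u_t$ of new hidden sources, all distinct and without signs. For each
$s=1,\ldots,t$, add two copies of $C$, whose entering wires come from
$(x_{s-1},u_s)$ and from $(x_s,u_s)$, respectively. Finally, move the tail of
$e_0$ from $x_0$ to $x_t$. The result $N_t$ satisfies (N1)--(N3), and its new
sources are plain. Its function is given by~\eqref{e:factor} with $(AA^T)^tA$
in place of $A$.

Let $H=\six A$. The symmetric matrix $HH^T$ is invertible on the column space
of $H$. Hence $p(HH^T)H=H$ for a polynomial $p$ without constant term. Taking
sixth powers in~\eqref{e:factor}, we conclude that $\six{F_N}$ is a linear
combination of finitely many $\six{F_{N_t}}$, $t\geq1$.

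Now go through the junctions of the original network in a reverse topological
order, and stretch each of their incoming wires once. This expresses
$\six{F_N}$ as a linear combination of the sixth powers of the resulting network
functions. It remains to show that the resulting networks are loose.

We claim that every copied junction has pairwise distinct arguments, all but at
most one of which are sources created by the same stretching as the junction
itself. Its incoming wires are never changed afterwards, so we may use induction
on the number of stretchings. The claim is clear for the copies of $\psi$. Let
$\chi\neq\psi$ be a junction in $C$. It is not an original junction: those
already treated read only sources, and the others are not reachable from
$\psi$. By the induction hypothesis, $\chi$ has exactly one wire from inside
$C$. So each new copy of $\chi$ has one argument in its own copy of $C$, and its
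other arguments are distinct members of $u_s$. This proves the claim.

At the end, an original junction reads only new sources, one from each of the
stretchings of its wires. Thus (L1) holds.

For (L2), the argument list of an original junction contains sources from at
least two stretchings, which belong to that junction alone. The list of a copied
junction contains new sources from exactly one stretching. So it suffices to
compare junctions created together. The copies of $\psi$ are distinguished by
the pairs $(x_{s-1},u_s)$ and $(x_s,u_s)$, in which only $x_0$ can be free. Any
other copied junction has an argument in its own copy of $C$, which no node
outside that copy reads. It also reads a member of $u_s$ which no other junction
of that copy reads. This proves (L2).
\end{proof}

A network is a \emph{tree} if every free source has no signs and exactly one
outgoing wire, and the remaining nodes, with the wires between them, form a
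rooted tree directed away from the root. The root is then a hidden source or a
junction all of whose arguments are free. We write $1_K$ for the characteristic
function of a sign $K$. It is the function of a network with a single node.

\begin{proposition}
\label{p:equivalent}
The following conditions are equivalent.
\begin{itemize}
\item[(i)] $\cL$ is balanced.
\item[(ii)] All matrices of the functions of loose networks have block rank one.
\item[(iii)] Some $\G$ contains all network functions.
\item[(iv)] Some $\G$ contains all $1_K$, $K\in\cK$, and the functions of all
trees.
\end{itemize}
\end{proposition}

\begin{proof}
Clearly, (i) implies (ii) and (iii) implies (iv). By Lemma~\ref{l:closed},
(iii) implies (i).

Assume (ii). By Lemma~\ref{l:sigma}, some $\G$ contains the functions of all
loose networks. Since $R_\sigma$-invariance is linear, (iii) follows from
Lemma~\ref{l:loose}.

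Assume (iv), and delete the plain sources from a loose network $N$. By (L1),
each remaining node has at most one remaining incoming wire, so we obtain a
forest. Each component becomes a tree when every wire that entered it from a
plain source is given a free source of its own. Thus $F_N$ is obtained from
functions of trees and functions $1_K$ by minors, products, and summation. By
Lemma~\ref{l:closed}, (ii) holds.
\end{proof}

For hardness we use the following part of the dichotomy of Bulatov and Grohe.

\begin{theorem}[\cite{BG05}]
\label{t:bg}
Let $A$ be a symmetric non-negative rational matrix, indexed by a finite set
$I$, which does not have block rank one. Then it is \#P-hard to compute, for a
given multigraph $G=(U,E)$,
\[
Z_A(G)=\sum_{h:U\rightarrow I}\ \prod_{uv\in E}A(h(u),h(v)).
\]
\end{theorem}

\begin{proof}[Proof of the hardness part of Theorem~\ref{t:main}]
By Proposition~\ref{p:equivalent}, the function of some loose network has a
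matrix $M$, with rows indexed by $V^k$, in which two rows $a,b$ are not
proportional and have intersecting supports. The symmetric matrix $A=MM^T$ is
also defined by a loose network. We have $A(a,b)>0$ and, by the Cauchy--Schwarz
inequality, $A(a,a)A(b,b)>A(a,b)^2$. So Theorem~\ref{t:bg} applies to $A$.

Given $G$, take $k$ hidden sources for each vertex and a copy of the network for
$A$ for each edge. This is a closed loose network of bounded depth whose value
is $Z_A(G)$. Regard its sources as distinct atoms. By induction on depth, (N1)
and (L2) imply that distinct nodes represent distinct formulas. Let $Q$ consist
of the formulas of the signed nodes, paired with their signs. By (N3),
$\mathrm{Sub}(Q)$ consists of all nodes except the $r$ sources which have
neither a sign nor a reader. Hence $Z_A(G)=n^rZ(Q)$.
\end{proof}

\begin{proof}[Proof of the decidability part of Theorem~\ref{t:main}]
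We test condition (iv) of Proposition~\ref{p:equivalent} for each of the
finitely many permutations $\sigma$. The test for the functions $1_K$ is finite.
For trees we work in the algebra $\Q^W\times\Q^W$ with componentwise operations.

Take a tree and choose a pair from $R_\sigma$ for each free source. The
\emph{message} of a node $y$ that is not a free source is the following element
$(t,t')$ of the algebra. The number $t(\gamma)$ is the total weight of the
assignments of elements of $W$ to the proper descendants of $y$, when $y$ has
the value $\gamma$ and the free sources have the first components of their
pairs. Here the tables are the $\six{w_\ast}$, and a sign $K$ at $y$ or at a
descendant is read as $K^6$. The function $t'$ is defined in the same way from
the second components.

For a connective $\ast$, a position $i$, and a choice $\rho$ of pairs
$(\alpha_j,\beta_j)\in R_\sigma$ for the positions $j\neq i$, let
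$P_{\ast,i,\rho}$ be the linear map which sends $(t,t')$ to the pair of
functions of $\gamma$
\[
\Bigl(\sum_\delta\six{w_\ast}(\alpha_1,\ldots,\gamma,\ldots,\alpha_\ell;\delta)\,t(\delta),\ \
\sum_\delta\six{w_\ast}(\beta_1,\ldots,\gamma,\ldots,\beta_\ell;\delta)\,t'(\delta)\Bigr),
\]
with $\gamma$ in position $i$. For a unary connective $u$ we write $P_u$. The
message of $y$ is the product of the elements $(\six{1_K},\six{1_K})$ for its
signs and of the images of the messages of its readers under the corresponding
maps. Each free source has only one wire, so the choices for different readers
are independent. The only restrictions are (N1) and (N3).

By multilinearity, the span $T$ of the messages of all nodes with a sign or a
reader, in all trees, is therefore given by the least pair of subspaces $U,T$
such that
\begin{itemize}
\item $U$ is closed under products and contains all $(\six{1_K},\six{1_K})$ and
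all $P_{\ast,i,\rho}T$ with $\ast$ of arity at least two;
\item $T$ contains every non-empty product of at most one factor from $U$ and,
for each unary connective $u$, at most one factor from $P_uT$.
\end{itemize}
Starting from the zero spaces, we apply these rules to bases until neither
dimension grows. Since both dimensions are at most $2n^6$, this computes a basis
of $T$.

The functions of all trees whose root is a source belong to $\G$ if and only if
$\sum_\gamma t(\gamma)=\sum_\gamma t'(\gamma)$ for all $(t,t')\in T$.\footnote{A
lone source without signs defines the constant $n$.} The functions of all trees
whose root is a junction belong to $\G$ if and only if
\[
\sum_\delta\six{w_\ast}(\alpha;\delta)\,t(\delta)=
\sum_\delta\six{w_\ast}(\beta;\delta)\,t'(\delta)
\]
for all $(t,t')\in T$, all $\ast$ of arity at least two, and all
$(\alpha_j,\beta_j)\in R_\sigma$. These are finitely many linear conditions, and
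we check them on the basis.
\end{proof}

\section{Replacing tables with tractable constraints}
\label{s:algorithm}

In this section $\cL$ is balanced, and $\sigma$ is fixed so that $\G$ contains
all network functions. The tables themselves need not belong to $\G$. We first
show how to sum a product of members of $\G$ and then bring a given network to
this form.

A \emph{Mal'tsev operation} is a map $m:V^3\rightarrow V$ such that
$m(a,b,b)=m(b,b,a)=a$. It acts on tuples coordinatewise. A \emph{fork} of a
relation $P\subseteq V^r$ is a triple $(i,a,b)$ for which there are
\emph{witnesses} $s,t\in P$ that agree before position $i$ and have $s_i=a$ and
$t_i=b$. We allow $a=b$. A \emph{frame} of $P$ is a subset of at most $2n^2r$
tuples containing witnesses for all forks of $P$.

\begin{theorem}[\cite{BD06}]
\label{t:bd}
Fix a Mal'tsev operation $m$. Given a frame of a relation $P$ closed under $m$,
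an explicitly listed relation $S$ closed under $m$, and positions
$i_1,\ldots,i_k$, a frame of
$\{t\in P:(t_{i_1},\ldots,t_{i_k})\in S\}$ can be computed in polynomial time.
\end{theorem}

\begin{lemma}[Cf.~\cite{BD07,DR13}]
\label{l:maltsev}
There is a Mal'tsev operation under which the supports of all members of $\G$
are closed.
\end{lemma}

\begin{proof}
Regard ternary operations as tuples indexed by $V^3$. Let $P$ be the
intersection of all supports of members of $\G$ of this arity which contain the
projections $\pr_1,\pr_2,\pr_3$. The intersection is finite, so $P$ is the
support of some $f\in\G$.

Every $m\in P$ preserves every support $S$. Indeed, for $r,s,t\in S$, the set
$\{m:m(r,s,t)\in S\}$ is the support of a minor and contains the projections.

Let $X=\{(a,b,b):a,b\in V\}$ and $Y=\{(b,b,a):a\neq b\}$. Sum $f$ over the
arguments outside $X\cup Y$, and take the matrix with row arguments $X$ and
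column arguments $Y$. Its rows $\pr_1|_X$ and $\pr_2|_X=\pr_3|_X$ are both
non-zero in the column $\pr_1|_Y=\pr_2|_Y$. So they have the same support, and
the entry $(\pr_1|_X,\pr_3|_Y)$ is non-zero. Any $m\in P$ contributing to this
entry is a Mal'tsev operation.
\end{proof}

\begin{lemma}[Cf.~\cite{CC17}]
\label{l:count}
Let $F(x_1,\ldots,x_r)$ be a product of $q$ functions from $\G$, each applied to
some distinct variables. Suppose that the values of each factor are fractions
with a common denominator, where the numerators and the denominator have at most
$b$ bits. Suppose also that an oracle returns the sum of any factor over all
extensions of a given partial assignment. Then each value of each function
\[
F_k(x_1,\ldots,x_k)=\sum_{x_{k+1},\ldots,x_r}F(x_1,\ldots,x_r),
\qquad 0\leq k\leq r,
\]
can be computed in time polynomial in $r$, $q$, and $b$.
\end{lemma}

\begin{proof}
We first show how to extend a partial assignment to a tuple in the support of
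$F$, or to find that this is impossible. Let $P$ be the Cartesian product of
$V^r$ and the supports of the factors. It is closed under the operation $m$ of
Lemma~\ref{l:maltsev}, and the oracle allows us to extend partial assignments to
members of $P$ whenever possible.

For each $i$ and $a$, find $s\in P$ with $s_i=a$, if there is one. Then, for each
$a'$, try to extend $(s_1,\ldots,s_{i-1},a')$. If $(i,a,a')$ is a fork with
witnesses $s',t'$, then $m(s,s',t')$ is such an extension. So the tuples found
form a frame of $P$. Equality and singletons are closed under $m$. Using
Theorem~\ref{t:bd}, we equate the arguments of the factors with the
corresponding $x_i$ and impose the given partial assignment. The final frame is
empty or contains a required extension.

Next, $F_k\in\G$. In its matrix with the single column argument $x_k$, all rows
which are non-zero in a column $a$ are proportional. Hence the quotient
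\[
\lambda_k(a)=F_{k-1}(s)/F_k(s,a)
\]
is the same for all $s$ with $F_k(s,a)\neq0$. It follows that, for $t$ in the
support of $F$,
\begin{equation}
\label{e:telescope}
F_k(t_1,\ldots,t_k)=F(t)\prod_{i>k}\lambda_i(t_i).
\end{equation}
If $\lambda_{k+1},\ldots,\lambda_r$ are known, we can evaluate $F_k$ at any
tuple: we extend the tuple and use~\eqref{e:telescope}, or return $0$ if it has
no extension. To compute $\lambda_k(a)$, we find $t$ in the support of $F$ with
$t_k=a$ and evaluate $F_k(t_1,\ldots,t_{k-1},a')$ for all $a'\in V$. If there is
no such $t$, then $\lambda_k(a)$ is never used.

In this way we obtain $\lambda_r,\ldots,\lambda_1$ in turn. Each of these
numbers is a quotient of values of the $F_k$, so it has polynomially many bits
in lowest terms.
\end{proof}

\begin{proof}[Proof of the polynomial-time part of Theorem~\ref{t:main}]
A query given by circuits becomes a closed network after merging the nodes which
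represent the same formula, and this takes polynomial time. We show how to
evaluate an arbitrary closed network $N$.

A \emph{cluster} consists of a source or a junction, its \emph{root}, and all
nodes obtained from the root by chains of unary nodes. The clusters partition
$N$. Enumerate them as $C_1,\ldots,C_q$ so that each root reads only nodes of
earlier clusters. A node is \emph{exposed} if a junction reads it.

Let $c_j$ be the product of the tables and of the characteristic functions of
the signs at the nodes of $C_j$. Let $f_j$ be the sum of $c_{j+1}\cdots c_q$ over
all assignments to $C_{j+1}\cup\cdots\cup C_q$, regarded as a function of the
exposed nodes of $C_1\cup\cdots\cup C_j$. Turning these nodes into free sources
without signs shows that $f_j$ is a network function. Condition (N2) holds
because no cluster is divided. We have $f_q=1$ and $f_0=F_N$.

For $j=q,\ldots,1$ we shall construct $g_j\in\G$, depending only on the
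arguments of the root of $C_j$ and on the exposed nodes $y=(y_1,\ldots,y_k)$ of
$C_j$, such that
\begin{equation}
\label{e:step}
f_{j-1}(z)=\sum_y g_j(z,y)\,f_j(z,y).
\end{equation}
Here $z$ stands for the exposed nodes of the earlier clusters. Let
$\bar c_j(z,y)$ be the sum of $c_j$ over the other nodes of $C_j$. Then
\eqref{e:step} holds with $\bar c_j$ in place of $g_j$, but $\bar c_j$ need not
belong to $\G$. We modify it so that it retains only what $f_j$ can detect.

\medskip
\emph{The construction.} For $i=1,\ldots,k$, let $M_i$ be the matrix of $f_j$
with the single row argument $y_i$. Let $S_i=M_iM_i^T$, let $d_i(b)$ be the
reciprocal of the function $\sum_aS_i(a,b)$, and put
\[
\pi_i(a,b)=S_i(a,b)\,d_i(b).
\]
We claim that
\begin{equation}
\label{e:projection}
\pi_iM_i=M_i.
\end{equation}
The non-zero rows of $M_i$ fall into classes of proportional rows, and rows from
different classes have disjoint supports. In a class $B$, write the row $a$ as
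$s_a\mathbf u$ with $s_a>0$. For $a,b\in B$ we have
$S_i(a,b)=s_as_b\|\mathbf u\|^2$, whence
$\pi_i(a,b)=s_a/\sum_{a'\in B}s_{a'}$. If $a$ and $b$ are not in a common class,
then $\pi_i(a,b)=0$. Thus the row $a\in B$ of $\pi_iM_i$ is $s_a\mathbf u$, and
zero rows remain zero. This proves~\eqref{e:projection}.

Applying~\eqref{e:projection} to one argument after another, we obtain
\[
f_j(z,y)=\sum_{y'}\ \prod_{i=1}^k\pi_i(y_i,y_i')\ f_j(z,y').
\]
Therefore, \eqref{e:step} holds for
\begin{equation}
\label{e:g}
g_j(z,y')=\sum_y\bar c_j(z,y)\prod_{i=1}^k\pi_i(y_i,y_i').
\end{equation}

\emph{Membership in $\G$.} We have $g_j(z,y')=h(z,y')\prod_id_i(y'_i)$, where
\[
h(z,y')=\sum_y\bar c_j(z,y)\prod_{i=1}^kS_i(y_i,y_i').
\]
Each $S_i$ is defined by a network made of two copies of the network for $f_j$.
So $S_i\in\G$ and, by Lemma~\ref{l:closed}, $d_i\in\G$.

The function $h$ is a network function as well. Take the cluster $C_j$, with
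free sources for the arguments of its root. If the root is a source, it stays
hidden. For each $i$, attach a separate copy of the network for $S_i$, using the
node $y_i$ in place of its first free source and keeping the second, $y_i'$,
free. No unary node of this copy reads $y_i$ or $y_i'$, so (N1) and (N2) hold.
The exposed node $y_i$ has a reader in the copy, and the other nodes of $C_j$
keep all their signs and readers, so (N3) holds. Hence $h\in\G$, and
$g_j\in\G$.

\medskip
\emph{The running time.} Each entry of each $S_i$ is a value of a network at most
twice as large as $N$. So the entries of the matrices $\pi_i$ have a number of
bits polynomial in the size of $N$, independently of $j$. By~\eqref{e:g}, the
values of $g_j$ have a common denominator and numerators of polynomial length.

Once the $\pi_i$ are known, the sum of $g_j$ over the extensions of a partial
assignment is computable in polynomial time. Indeed, we enumerate the boundedly
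many values of the arguments of the root. Fixing or summing $y_i'$ turns $\pi_i$
into a weight on the node $y_i$. Since $C_j$ is a rooted tree, the remaining sum
is computed from its leaves to its root. This provides the oracle for
Lemma~\ref{l:count}.

Suppose that $g_{j+1},\ldots,g_q$ have been constructed. By~\eqref{e:step},
$f_j$ is the sum of $g_{j+1}\cdots g_q$ over the exposed nodes of the later
clusters. Take two copies of this product which share precisely the arguments
of $f_j$ other than $y_i$, and list the two copies of $y_i$ first. For the
product $F$ of the two copies, $S_i=F_2$. So Lemma~\ref{l:count} computes all
$S_i$, and hence $g_j$, in polynomial time. Finally, the same lemma computes
$F_N=f_0$ as the total sum of $g_1\cdots g_q$.
\end{proof}

\begin{remark}
\label{r:networks}
The proofs show that for a balanced logic all closed networks can be evaluated
in polynomial time, and that for any other logic evaluating closed loose
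networks is \#P-hard.
\end{remark}

\appendix

\section{Two applications}

\subsection{Bayesian networks}

A \emph{conditional probability table} on a finite set $D$ is a map
$T:D^\ell\times D\rightarrow\Q_{\geq0}$, $\ell\geq0$, such that
$\sum_bT(a;b)=1$ for all $a$. A \emph{Bayesian network over} a set $\cT$ of such
tables is a directed acyclic graph in which each node has a table from $\cT$ and
an ordered list of $\ell$ distinct parents. The probability of an assignment is
the product of the table entries. \emph{Evidence} prescribes the values of some
nodes.

\begin{theorem}
For every finite set $\cT$ of rational conditional probability tables on a
finite set, computing the probability of given evidence in a given Bayesian
network over $\cT$ is in polynomial time or \#P-hard. The criterion separating
the two cases is decidable from $\cT$.
\end{theorem}

\begin{proof}
We may assume that $\cT$ contains a nullary table, for otherwise there are no
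non-empty networks. The difficulty is that $\cT$ need not provide uniformly
distributed nodes to serve as sources.

For $S_1,\ldots,S_\ell\subseteq D$, let $T(S_1,\ldots,S_\ell)$ be the set of all
$b$ such that $T(a;b)>0$ for some $a\in S_1\times\cdots\times S_\ell$. The
\emph{sorts} form the least family of subsets of $D$ closed under these
operations for all $T\in\cT$. By induction, using disjoint networks for the
parents, we find for each sort $S$ a Bayesian network $G_S$ with a distinguished
node whose distribution $\mu_S$ has support $S$. Let $d$ be a common denominator
of all $\mu_S(a)$.

We define a weighted logic $\cL$ with truth values
\[
V=\{(S,a,i):S\text{ is a sort},\ a\in S,\ 1\leq i\leq d\mu_S(a)\}.
\]
For each $a\in D$, the set $K_a$ of the triples with second component $a$ is a
sign. For each $\ell$-ary $T\in\cT$ and all sorts $S_1,\ldots,S_\ell$ there is a
connective of arity $\ell+2$ which ignores its last two arguments. On the first
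$\ell$ arguments $(S_1,a_1,i_1),\ldots,(S_\ell,a_\ell,i_\ell)$ it gives the
output $(T(S_1,\ldots,S_\ell),b,1)$ the weight $T(a_1,\ldots,a_\ell;b)$. All its
other entries are $0$. The logic $\cL$ is computable from $\cT$ and has no
nullary connectives. By Remark~\ref{r:networks} and the third part of
Theorem~\ref{t:main}, it suffices to give the following two reductions.

Given a Bayesian network with evidence, repeatedly delete unobserved nodes
without children. This does not change the probability. Assign sorts to the $r$
remaining nodes by the above operations. In every assignment of positive
probability, each node has a value in its sort. Label each node with the
corresponding connective, give it two new sources as the ignored arguments, and
express the evidence by signs. The value of this closed network is $|V|^{2r}$
times the probability of the evidence.

Conversely, given a closed loose network for $\cL$, erase the wires into the
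ignored positions. Each junction prescribes a sort for itself and for each
remaining argument. If a node is prescribed two sorts or has two different
signs, the value is $0$. Otherwise, each source without readers contributes the
factor $|V|$ or $|K_a|$ and may be deleted. Each other source has a sort $S$, in
which it has $d\mu_S(a)$ values with second component $a$. Replace it with the
distinguished node of a separate copy of $G_S$, and extract the factor $d$. By
(L1), the parents of each node are distinct. So we obtain a Bayesian network
over $\cT$, with evidence given by the signs, and the value of the original
network is a known multiple of the probability of this evidence.
\end{proof}

\subsection{Two-valued logics}

Let $V=\{0,1\}$ and $\cK=\{\{0\},\{1\}\}$, so that queries are labelled
sequents. A connective is \emph{affine} if it is deterministic, with weights $0$
and $1$, and computes an affine function modulo~$2$. It is
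\emph{unconstrained} if all entries of its weighted table are equal.

\begin{proposition}
Let $\cL$ be a two-valued non-deterministic logic, or a two-valued weighted logic
whose tables are conditional probability tables. Then $\#\cL$ is solvable in
polynomial time if
\begin{itemize}
\item each table depends on at most one argument of its connective, or
\item each connective of positive arity is affine or unconstrained.
\end{itemize}
In all other cases $\#\cL$ is \#P-hard.
\end{proposition}

\begin{proof}
In the first case, erasing the irrelevant wires leaves a forest. In the second,
after the nullary connectives are removed, we count the solutions of a linear
system. It remains to show that a balanced logic with a connective $\ast$
depending on at least two arguments falls under the second case. Let $\G$ contain
all network functions. In particular, it contains $p_b=w_\ast(\cdot\,;b)$ for
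$b=0,1$.

Assume that $p_1$, say, vanishes nowhere. All matrices of a positive member of
$\G$ have rank one, so such a member is a product of unary functions.

If $\cL$ is a non-deterministic logic, then $p_1=1$. Let a $\ast$-node without
signs be read by another $\ast$-node, with the sign $\{1\}$ and new hidden
sources as its other arguments. This shows that $p_0+p_1\in\G$. The latter
function is positive and depends on two arguments, so it takes at least three
values. However, its values lie in $\{1,2\}$.

If the tables are probability tables, then $p_0=1-p_1$ has a matrix with a
submatrix $(1-r_as_b)_{a,b\in V}$, where $r_0\neq r_1$ and $s_0\neq s_1$ are
positive. This submatrix has at most one zero, and its determinant is
$-(r_0-r_1)(s_0-s_1)\neq0$. This contradicts block rank one.

So the supports of $p_0$ and $p_1$ are proper subsets of $V^\ell$ which cover it.
For each of these supports and each $k$, block rank one implies that all its
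prefixes of length $k-1$ have the same number of extensions to prefixes of
length $k$. Hence the sizes of the supports are powers of two. Therefore, they
are complementary, and $\ast$ is deterministic.

Suppose that changing the $i$th argument changes the value of $\ast$ somewhere.
Then, for both $b$, the matrix of $p_b$ with this column argument has a row with
exactly one non-zero entry, and so it has no row with two. Thus changing the
$i$th argument always changes the value. It follows that $\ast$ is affine.

By fixing arguments of $\ast$ and nesting it, we obtain networks for the
relations $x=y$ and $x+y+z=0$. Let $\circ$ be any connective of positive arity.
Apply it to hidden sources, and equate these sources and the output with free
sources. This shows that $w_\circ\in\G$. If $w_\circ(a;\cdot)=(r_0,r_1)$ is
positive for some $a$, then the function $(x,y)\mapsto r_{x+y}$ belongs to $\G$,
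so $r_0=r_1$. All other rows of the table are proportional to this one, and
$\circ$ is unconstrained. If there is no such $a$, then $\circ$ is deterministic,
and it is affine by the argument of the preceding paragraph.
\end{proof}

\end{document}
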